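# Spectral Clustering on Incomplete Measurements Without a Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for spectral clustering with missing entries usually require that the data matrix can be completed, or that pairs of rows share observed columns. We show that neither is needed. Consider $N$ arbitrary points in $\mathbb R^n$ with incoherent differences, whose Gaussian affinity graph has degrees at least $d$. Then $1+\sqrt{n/d}$ random entries per point, up to powers of $\log(N/d)$, determine the normalized affinity matrix in operator norm. Given an eigengap, they also determine the spectral coordinates. This rate is optimal up to logarithmic factors, even for two clusters. When $N\ge n\log n\cdot\mathrm{poly}(N/d)$, we give a polynomial-time algorithm that uses only $\mathrm{polylog}(N/d)$ entries per point. It rests on a Johnson–Lindenstrauss theorem for missing data. For every sufficiently tall bounded matrix, $O(\epsilon^{-2}\log(1/\delta))$ entries per row suffice to compute all but an $O(\delta)$ fraction of the normalized inner products to accuracy $\epsilon$. This number of entries is optimal.

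## 1 Introduction

Hunter and Strohmer [1] asked how much of a data set must be measured for spectral clustering to behave as it does on the full data. Their aim was a number of measurements governed by the hidden structure of the point cloud and not by the ambient dimension. For missing entries, they complete the data matrix and then follow the completion error into the eigenvectors. This needs low rank, and at least as many entries per row as the rank. But spectral clustering is most useful for curved, nonconvex clusters, and these can have full rank.

The usual alternative compares two rows on the columns where both were observed. With $m$ of the $n$ entries observed in each row, this needs $m\gtrsim\sqrt n$. Below that level, most pairs of rows have no observed column in common.

We determine how many entries are needed with no assumption of low rank, sparsity or a generative model. The governing quantity is the minimum degree $d$ of the affinity graph. Up to powers of $\log(N/d)$, of the incoherence and of the accuracy, the answer is
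$$m\approx 1+\sqrt{n/d}.$$
The estimator that attains this rate for all $N$, $n$ and $d$ uses exhaustive search. For tall matrices we give a polynomial-time algorithm in which $m$ depends on $N$, $n$ and $d$ only through $\log(N/d)$. If the data are well spread over an $s$-dimensional set and the bandwidth is $h\le1/2$ times its diameter, then $\log(N/d)=O(s\log(1/h))$. The number of entries is then polynomial in the intrinsic dimension.

The difficulty is that the graph may be carried by a $d/N$ fraction of the pairs. A mean-square bound on the distances controls those pairs only once $m\gtrsim N/d$. We need instead an error probability that is exponentially small in $m$, as if all rows had been observed on the same columns.

Section 2 reviews earlier work and Section 3 states the main theorem. Section 4 shows that the affinity matrix tolerates a few arbitrarily wrong distances in each row. Section 5 constructs both estimators, and Section 6 proves the lower bounds.

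## 2 Background

### 2.1 Spectral clustering

Let $X\in\mathbb R^{N\times n}$ have rows $x_1,\dots,x_N$. As in [1], put
$$W_{ij}=\exp\Big(-\frac{\|x_i-x_j\|_2^2}{2\sigma}\Big),\qquad D_{ii}=\sum_jW_{ij},\qquad A=D^{-1/2}WD^{-1/2}.$$
Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $A$, and let $V_k$ hold its top $k$ orthonormal eigenvectors. The rows $v(i)$ of $V_k$ are the spectral coordinates, which are then clustered by $k$-means [2].

We write $\|\cdot\|$ for the operator norm. On $\mathbb R^n$ we also use the normalized inner product $\langle u,v\rangle=\frac1n\sum_au(a)v(a)$, with norm $|u|$. The letters $C,c$ denote positive absolute constants, and always $0<\epsilon,\delta\le1/2$.

### 2.2 Earlier work on incomplete data

The guarantee in [1] uses noisy matrix completion [3]. Eriksson, Balzano and Nowak [4] allow high rank for data on a union of subspaces. With polylogarithmically many entries per point, their bound needs about $n^{\log n}$ points. Cao, Liang and Valiant [5] recover the column Gram matrix $X^TX$ of a low-rank matrix from two entries per row. Borgs et al. [6] estimate distances between rows with no overlap by exploiting low rank. Issartel [7] asks for distance estimators in this sparse regime for general graphons. Graph Laplacians have also been analyzed under additive noise [8] and under missing entries of $W$ itself [9].

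The closest result is that of Even [10], for a Gaussian mixture with $k$ separated centers. Up to logarithms, he finds the statistical threshold $m\approx1+\sqrt{nk/N}$. For $n\ge k^2$ he also finds a low-degree computational barrier at $m\approx\min\{\sqrt n,\,k\sqrt{n/N}\}$. Our rate agrees with his statistical threshold when $d=N/k$. It applies, however, to data with no centers, and Theorem 13 shows that in general it cannot be expressed through the number of clusters.

### 2.3 Tools

Our algorithm stores a high-order moment tensor through nested low-dimensional projections. This idea is due to Liu and Li [11] and was developed in [12], [13] for mixtures with finitely many components. The format is the tensor train [14]. Lemma 10 adapts it to arbitrary point sets. Hazan and Ma [15] earlier used high-degree relaxations to decode subsampled data, at a cost exponential in the degree with a base that grows with the dimension.

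We also use random Fourier features [16], an energy increment in the style of [17], and minimum-distance selection [18]. Lemma 11 is an elementary relative of known bounds on the roots of high derivatives of real-rooted polynomials [19].

Besides standard scalar inequalities and the $\sin\Theta$ theorem [20], we need two results.

*Matrix Bernstein* [21, Thm. 6.1.1]. Let $Z_j$ be independent centered $q\times q$ matrices with $\|Z_j\|\le B$. Suppose that $\|\sum\mathbb EZ_jZ_j^*\|$ and $\|\sum\mathbb EZ_j^*Z_j\|$ are at most $v$. Then $\mathbb E\|\sum Z_j\|\le\sqrt{2v\log(2q)}+\frac13B\log(2q)$.

*Dual Sudakov* [22, Sec. 3.3]. Let $\|\cdot\|_\circ$ be a seminorm on a Euclidean space with standard Gaussian vector $\gamma$. The Euclidean unit ball is covered by $\exp(C(\mathbb E\|\gamma\|_\circ/t)^2)$ balls of $\|\cdot\|_\circ$-radius $t$.

## 3 Spectral Clustering on Incomplete Data

We observe $m$ entries of each row. All their column indices are independent and uniform on $\{1,\dots,n\}$. A difference confined to a few columns cannot be seen in this way. We therefore assume a form of the incoherence of differences used in [4].

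**Definition 1.** The matrix $X$ is *$\mu$-incoherent*, $\mu\ge1$, if for all $i,j$,
$$n\|x_i-x_j\|_\infty^2\le\mu\max\{\|x_i-x_j\|_2^2,\;2\sigma\}.$$

This places no bound on the rank or the diameter of the data.

**Theorem 2.** *Let $X$ be $\mu$-incoherent, with $D_{ii}\ge d\ge1$ for all $i$. Put*
$$L=\log\frac{2N}{\epsilon d},\qquad\Gamma=\frac{\mu L}{\epsilon}.$$
*From the observed entries and $\sigma,\mu,d,\epsilon$ one can compute a symmetric matrix $\hat A$ such that $\|\hat A-A\|\le\epsilon$ with probability at least $0.9$, in either of the following cases.*

*(a) $m\ge C\,\Gamma^{9}\big(1+\sqrt{n/d}\big)$.*

*(b) For some $0<\nu\le1$,*
$$m\ge C\,\Gamma^{2+\nu}L\qquad\text{and}\qquad N\ge n\log(2n)\Big(\frac{\mu N}{\epsilon d}\Big)^{C/\nu}.$$
*In case (b) the running time is polynomial in $N$, $n$ and $m$.*

Time is counted in real arithmetic, and we have not optimized the exponents. Case (b) asks for more rows than are needed to make the bound in (a) polylogarithmic. The barrier in [10] is evidence that some polynomial loss in $N/d$ is unavoidable for efficient algorithms. Theorem 2 is proved in Section 5.4.

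**Corollary 3.** *Suppose also that $\lambda_k-\lambda_{k+1}\ge\alpha\ge2\epsilon$. Let $\hat V_k$, with rows $\hat v(i)$, hold the top $k$ eigenvectors of $\hat A$. With probability at least $0.9$ there is an orthogonal $Q$ such that*
$$\|\hat V_k-V_kQ\|\le\frac{3\epsilon}{\alpha},\qquad\sum_i\|\hat v(i)-v(i)Q\|_2^2\le\Big(\frac{3\epsilon}\alpha\Big)^2\sum_i\|v(i)\|_2^2 .$$

*Proof.* Weyl's inequality gives $\lambda_k(\hat A)-\lambda_{k+1}\ge\alpha/2$. By the $\sin\Theta$ theorem, the largest canonical angle $\theta$ satisfies $\sin\theta\le2\epsilon/\alpha$. Let $Q$ be the polar factor of $V_k^T\hat V_k$. Then $\|\hat V_k-V_kQ\|=2\sin(\theta/2)\le\sqrt2\sin\theta$. The second bound follows because $\hat V_k-V_kQ$ has $k$ columns and $\sum_i\|v(i)\|_2^2=k$. ∎

## 4 Robustness of Clustering under Sparse Gross Errors

**Definition 4.** An $N\times N$ matrix $\hat B$ is *$(\epsilon,\delta)$-close* to $B$ if, outside at most $\delta N$ exceptional rows, each row has at most $\delta N$ entries with $|\hat B_{ij}-B_{ij}|>\epsilon$.

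Both parameters add when two such errors are added. Define
$$t_{ij}=\frac{\|x_i-x_j\|_2^2}{2\sigma},\qquad\Delta_{ij}=\min\{t_{ij},L\}.$$
Given a nonnegative estimate $\hat\Delta$, not necessarily symmetric, put
$$\hat W_{ij}=e^{-\max\{\hat\Delta_{ij},\hat\Delta_{ji}\}},\qquad\hat D_{ii}=\max\Big\{d,\sum_je^{-\hat\Delta_{ij}}\Big\},\qquad\hat A=\hat D^{-1/2}\hat W\hat D^{-1/2}.\tag{1}$$
The degrees are taken before symmetrizing, because Definition 4 does not control individual columns.

**Theorem 5.** *Let $\epsilon\le c$, and let $D_{ii}\ge d$ for all $i$. If $\hat\Delta$ is $(\epsilon,\epsilon^2d/N)$-close to $\Delta$, then $\|\hat A-A\|\le C\epsilon$.*

*Proof.* Let $\mathcal B$ be the set of exceptional rows. Let $\mathcal O$ consist of the pairs $(i,j)$ such that either $j\in\mathcal B$, or $i\notin\mathcal B$ and $|\hat\Delta_{ij}-\Delta_{ij}|>\epsilon$. Each $i$ is the first index of at most $2\epsilon^2d$ pairs in $\mathcal O$. Let $\mathcal E$ be the union of $\mathcal O$ and its transpose.

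We have $W_{ij}\le e^{-\Delta_{ij}}\le W_{ij}+\epsilon d/N$. Hence, for $i\notin\mathcal B$,
$$|\hat D_{ii}-D_{ii}|\le C\epsilon(D_{ii}+d)+\epsilon^2d\le C\epsilon D_{ii}.$$
If $(i,j)\notin\mathcal E$, then $i,j\notin\mathcal B$ and both $\hat\Delta_{ij}$ and $\hat\Delta_{ji}$ are accurate. It follows that
$$|\hat A_{ij}-A_{ij}|\le C\epsilon(A_{ij}+1/N).$$
Since $\|A\|=1$, the part of $\hat A-A$ outside $\mathcal E$ has norm at most $C\epsilon$.

Now let $(W',D')$ be either $(W,D)$ or $(\hat W,\hat D)$. In both cases $W'$ is symmetric with entries in $[0,1]$, and $D'_{ii}\ge\max\{d,\sum_jW'_{ij}\}$. For unit vectors $u,v\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$\sum_{(i,j)\in\mathcal O}\frac{W'_{ij}|u_i||v_j|}{\sqrt{D'_{ii}D'_{jj}}}\le\Big(\sum_{(i,j)\in\mathcal O}\frac{u_i^2}{d}\Big)^{1/2}\Big(\sum_{i,j}\frac{W'_{ij}v_j^2}{D'_{jj}}\Big)^{1/2}\le\sqrt2\,\epsilon .$$
So the parts of $A$ and of $\hat A$ on $\mathcal E$ each have norm at most $2\sqrt2\,\epsilon$. ∎

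## 5 Distances from Incomplete and Inaccurate Measurements

### 5.1 Reduction to bounded inner products

A function applied entrywise to $X$ can be evaluated on the observed entries. Such a map would generally destroy low rank, but our estimators do not need low rank.

Let $\rho^2=2\sigma\mu L/n$, and define
$$\Psi_{ij}=\frac1n\sum_a\min\Big\{\frac{(x_i(a)-x_j(a))^2}{\rho^2},\,1\Big\}.$$

**Lemma 6.** *If $X$ is $\mu$-incoherent, then $\Delta_{ij}=\min\{\mu L\Psi_{ij},L\}$. Moreover, for $0<\eta\le1/2$ there are random matrices $X^\pm\in[-1,1]^{N\times n'}$, with $n'\le n+C\eta^{-2}\log(1/\delta)$, that have two properties.*

1. *A random entry of a row of $X$ yields a random entry of the same row of $X^\pm$.*
2. *Let $G^\pm=X^\pm(X^\pm)^T/n'$. With probability at least $0.99$, the matrix with entries $1-2\Lambda_+G^+_{ij}+2\Lambda_-G^-_{ij}$ is $(\eta,\delta)$-close to $\Psi$. Here $\Lambda_\pm$ are absolute constants.*

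*Proof.* Write $u_a=(x_i(a)-x_j(a))/\rho$ and $t=t_{ij}$. The mean of $u_a^2$ is $t/(\mu L)$, and incoherence gives $u_a^2\le\max\{t,1\}/L$. Note that $L>1$. If $t\le L$, no term is truncated and $\mu L\Psi_{ij}=t$. If $t>L$, then $\min\{u_a^2,1\}\ge u_a^2L/t$, so $\mu L\Psi_{ij}\ge L$.

Next, Fourier inversion gives
$$1-\min\{u^2,1\}=\int\varphi(\omega)\cos(\omega u)\,d\omega,\qquad\varphi(\omega)=\frac{2(\sin\omega-\omega\cos\omega)}{\pi\omega^3}\in L^1(\mathbb R).$$
Let $\varphi_\pm$ be the positive and negative parts of $\varphi$, and let $\Lambda_\pm=\int\varphi_\pm$.

Repeat every column of $X$ exactly $\lceil J/n\rceil$ times, where $J=C\eta^{-2}\log(1/\delta)$. For each resulting column $a$, independently draw $\omega_a^\pm$ with density $\varphi_\pm/\Lambda_\pm$ and $\theta_a$ uniform on $[0,2\pi]$. Put
$$X^\pm_{ia}=\cos\big(\omega_a^\pm x_i(a)/\rho+\theta_a\big).$$
Assigning each observation to a random copy of its column gives property 1.

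The quantity in property 2 is an average of $n'\ge J$ independent bounded terms, and its mean is $\Psi_{ij}$. By Hoeffding's inequality it errs by more than $\eta$ with probability at most $\delta^2/100$. By Markov's inequality, with probability at least $0.99$ at most $\delta^2N^2$ entries err. This implies $(\eta,\delta)$-closeness. ∎

In Sections 5.2 and 5.3, $X$ is an arbitrary matrix in $[-1,1]^{N\times n}$, and the target is $G_{ij}=\langle x_i,x_j\rangle$. Here the measurements may also be inaccurate. A *sample* of row $i$ is a pair $(a,b)$ with $a$ uniform, $b\in[-1,1]$ and $\mathbb E[b\mid a]=x_i(a)$. All samples are independent. We split them into at most four batches and, adjusting constants, assume that each batch has $m$ samples per row.

### 5.2 Estimation at the optimal sampling rate

For a set $S$ of rows, let $x_S$ denote their average.

**Lemma 7.** *Fix row sets $S,T$ with $1\le|S|\le|T|=g$. Let $\kappa=gm/n$ and $0<\theta\le1/2$. Two batches give an estimate of $\langle x_S,x_T\rangle$ with error at most $3\theta$, except with probability*
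$$4\exp\big(-c\,\theta^3|S|\,m\min\{1,\kappa\}\big).$$

*Proof.* Let $Y(a)$ be the sum of the values in the first batch that come from rows in $T$ and fall in column $a$. Then $\mathbb EY(a)=\kappa x_T(a)$ and $\mathbb EY(a)^2\le\kappa+\kappa^2$. Let $u(a)$ be $Y(a)$ clipped to $[-B,B]$, where $B=(1+\kappa)/\theta$. Clipping changes the mean by at most $\mathbb EY(a)^2/B\le\theta\kappa$.

Changing one of the $gm$ samples changes $\langle x_S,u\rangle$ by at most $2/n$. By McDiarmid's inequality,
$$|\langle x_S,u\rangle-\kappa\langle x_S,x_T\rangle|\le2\theta\kappa$$
except with probability $2e^{-\theta^2gm/2}$.

We always have $\frac1n\sum_a|u(a)|\le\kappa$, so $|u|^2\le B\kappa$. Condition on $u$, and average $b\,u(a)$ over the $|S|m$ samples of the second batch from rows in $S$. The terms are independent and bounded by $B$, with second moments at most $B\kappa$. Their average has mean $\langle x_S,u\rangle$. By Bernstein's inequality it deviates by more than $\theta\kappa$ with probability at most $2\exp(-c|S|m\theta^2\kappa/B)$. Our estimate is this average divided by $\kappa$. ∎

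**Theorem 8.** *Suppose that*
$$m\ge C\epsilon^{-7}\Big(\log\frac1\delta+\sqrt{\frac{n\log(1/\delta)}{\delta N}}\Big).$$
*Then there is an estimator that, for every $X\in[-1,1]^{N\times n}$, is $(\epsilon,\delta)$-close to $G$ with probability at least $0.98$.*

*Proof.* Let $g=\lceil\delta N/2\rceil$. The hypothesis gives $m\min\{1,\kappa\}\ge C'\epsilon^{-7}\log(1/\delta)$, with $C'$ as large as we need. For $f\in\mathbb R^N$, let $f(T)$ be its average over $T$, and define the seminorm
$$\|f\|_g=\max_{|T|=g}|f(T)|.$$
In this proof $Xv$ means the vector $(\langle x_j,v\rangle)_j$, so row $i$ of $G$ is $Xx_i$.

*Step 1: a matrix with the right block averages.* Apply Lemma 7 with $\theta=\epsilon^2/6$ to all pairs of $g$-sets. There are at most $(2e/\delta)^{2g}$ pairs, so with probability at least $0.99$ every estimate is within $\epsilon^2/2$. Condition on this event. Choose any $\hat X\in[-1,1]^{N\times n}$ that matches all the estimates to within $\epsilon^2/2$; the matrix $X$ is one such choice. Then
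$$|\langle x_S,x_T\rangle-\langle\hat x_S,\hat x_T\rangle|\le\epsilon^2\qquad(|S|=|T|=g).\tag2$$

*Step 2: every row of $G$ is near a known set.* Fix $i$ and start from $v=0$. While some $g$-set $S$ has $|\langle x_i-v,x_S\rangle|>\epsilon$, add $\pm\epsilon x_S$ to $v$, using the sign of that inner product. Each step lowers $|x_i-v|^2$ by at least $\epsilon^2$. So the process stops at some $v=\sum c_Sx_S$ with $\sum|c_S|\le1/\epsilon$ and $\|Xx_i-Xv\|_g\le\epsilon$.

Put $\hat v=\sum c_S\hat x_S$. Then $|\hat v|\le1/\epsilon$, and (2) gives $\|Xv-\hat X\hat v\|_g\le\epsilon$. Thus $Xx_i$ is within $2\epsilon$ of
$$\mathcal K=\{\hat Xw:|w|\le1/\epsilon\}.$$

*Step 3: this set has a small net.* Let $\gamma$ be standard Gaussian with respect to $\langle\cdot,\cdot\rangle$. Each $\langle\hat x_j,\gamma\rangle$ has variance at most one. By convexity,
$$\mathbb E\exp(\|\hat X\gamma\|_g^2/4)\le\frac1g\sum_j\mathbb E\exp(\langle\hat x_j,\gamma\rangle^2/4)\le\frac{\sqrt2N}g.$$
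Hence $\mathbb E\|\hat X\gamma\|_g\le C\sqrt{\log(1/\delta)}$. By the dual Sudakov inequality, $\mathcal K$ has an $\epsilon$-net $\mathcal F$ in $\|\cdot\|_g$ with $\log|\mathcal F|\le C\epsilon^{-4}\log(1/\delta)$.

*Step 4: each row selects from the net.* For each pair $f,f'\in\mathcal F$, fix a $g$-set attaining $\|f-f'\|_g$. Let $\mathcal T$ be the family of these sets. Using two new batches and Lemma 7 with $S=\{i\}$ and $\theta=\epsilon/3$, compute estimates $e_{iT}$ of $\langle x_i,x_T\rangle$ for $T\in\mathcal T$. For a given $i$, all of them are within $\epsilon$ except with probability $\delta/100$.

Let row $i$ of $\hat G$ be the $f\in\mathcal F$ that minimizes $\max_{T\in\mathcal T}|f(T)-e_{iT}|$. Suppose that the estimates for row $i$ are accurate. Some $f^*\in\mathcal F$ is within $3\epsilon$ of $Xx_i$, so the criterion is at most $4\epsilon$ at both $f^*$ and $f$. Therefore $\|f-f^*\|_g\le8\epsilon$ and $\|f-Xx_i\|_g\le11\epsilon$.

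It follows that at most $2(g-1)<\delta N$ entries of this row err by more than $11\epsilon$. By Markov's inequality, with probability at least $0.99$ at most $\delta N$ rows fail. Rescaling $\epsilon$ finishes the proof. ∎

### 5.3 Estimation in polynomial time

**Theorem 9.** *Let $\beta\ge2$, and suppose that*
$$m\ge C\beta\,\epsilon^{-2}\log(1/\delta),\qquad N\ge n\log(2n)\,(\epsilon\delta)^{-C(1+\log(1/\epsilon)/\log\beta)}.$$
*There is an algorithm, running in time polynomial in $N,n,m$, whose output is $(\epsilon,\delta)$-close to $G$ with probability at least $0.98$, for every $X\in[-1,1]^{N\times n}$.*

The choice $\beta=2$ gives the optimal number of entries, by Theorem 14. The choice $\beta=2\epsilon^{-\nu}$, with $0<\nu\le1$, needs only $N\ge n\log(2n)(\epsilon\delta)^{-C/\nu}$.

A row cannot in general be recovered in the Euclidean norm. We recover it in the seminorm
$$\|v\|_*=\Big(\frac1N\sum_j\langle v,x_j\rangle^p\Big)^{1/p}=\langle M,v^{\otimes p}\rangle^{1/p},\qquad M=\frac1N\sum_jx_j^{\otimes p},$$
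where $p$ is even and may be as large as $C\log(1/\delta)$. We first learn $M$ without writing out its $n^p$ entries.

Let $H$ be $\mathbb R^n$ with the inner product $\langle\cdot,\cdot\rangle$. Tensor products carry the induced Hilbert norm, also written $|\cdot|$. We identify a sample $(a,b)$ of row $i$ with the vector $y=nb\,e_a$. Then
$$\mathbb Ey=x_i,\qquad|y|^2\le n,\qquad\langle y,v\rangle=b\,v(a).$$
In particular $\mathbb Eyy^*\preceq I$. For independent samples, $Y=y_1\otimes\dots\otimes y_t$ therefore satisfies
$$\mathbb EYY^*\preceq I,\qquad\text{and so}\qquad\mathbb E|RY|^2\le\|R\|_{\rm HS}^2\ \text{ for every linear map }R.\tag3$$

**Lemma 10.** *Let $r\ge2$ be an integer and let $N\ge2(p+1)r^5n\log(2rn)$. From $2p$ samples per row one can compute, in polynomial time, a vector $\hat c$ and maps $\Phi_t:\mathbb R^{r_{t-1}}\otimes H\to\mathbb R^{r_t}$ for $1\le t\le p$, where $r_0=1$ and $r_t\le r$. With $R_0=1$ and $R_t=\Phi_t(R_{t-1}\otimes I)$, the tensor $\hat M=R_p^*\hat c$ satisfies*
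$$\mathbb E|\hat M-M|^2\le Cp/r.$$

*Proof.* Choose uniformly random disjoint row sets $I_1,\dots,I_{p+1}$ of size $N'=\lfloor N/(p+1)\rfloor\ge r^5n\log(2rn)$. For every $s$ and $t$,
$$\mathbb E\Big|\frac1{N'}\sum_{j\in I_t}x_j^{\otimes s}-\frac1N\sum_jx_j^{\otimes s}\Big|^2\le\frac1{N'}.\tag4$$
Stage $t$ uses only samples from $I_t$. We keep $\Phi_t\Phi_t^*=I$, so that $R_tR_t^*=I$.

At stage $t$, let
$$w_j=(R_{t-1}x_j^{\otimes(t-1)})\otimes x_j,\qquad\Sigma=\frac1N\sum_jw_jw_j^*.$$
The operator $\Sigma$ has trace at most one and acts in dimension at most $rn$. For $j\in I_t$, take $t$ samples of row $j$ and put
$$f_j=R_{t-1}(y_1\otimes\dots\otimes y_{t-1}),\qquad u_j=\mathbf 1\{|f_j|\le r^2\}\,f_j\otimes y_t .$$
Form $u_j'$ in the same way from $t$ further samples. Let $\hat\Sigma$ be the symmetric part of $\frac1{N'}\sum_{j\in I_t}u_ju_j'^*$.

Condition on the row sets and on the earlier stages. By (3), $\mathbb E|f_j|^2\le r$, and
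$$|\mathbb Eu_j-w_j|\le1/r,\qquad\mathbb Eu_ju_j^*\preceq I,\qquad\mathbb E|u_j|^2\le rn,\qquad|u_j|^2\le r^4n.$$
So $\|\mathbb Eu_ju_j'^*-w_jw_j^*\|\le2/r$. Matrix Bernstein, with $B=2r^4n$ and $v=N'rn$, bounds the expected fluctuation of $\hat\Sigma$ by $C/r$. Since $R_{t-1}\otimes I$ is a contraction, (4) with $s=2t$ bounds the error from averaging over $I_t$ only. Altogether $\eta_t=\|\hat\Sigma-\Sigma\|$ satisfies $\mathbb E\eta_t\le C/r$.

Let $\Phi_t$ give the coordinates along the top $r_t=\min\{r,r_{t-1}n\}$ eigenvectors of $\hat\Sigma$, and let $P=I-\Phi_t^*\Phi_t$. Either $P=0$, or Weyl's inequality gives
$$\|P\Sigma P\|\le\lambda_{r+1}(\Sigma)+2\eta_t\le1/r+2\eta_t.$$

The operators $\Pi_t=R_t^*R_t\otimes I$ are decreasing orthogonal projections on $H^{\otimes p}$, with $\Pi_0=I$. Moreover,
$$|(\Pi_{t-1}-\Pi_t)M|^2=\Big|\frac1N\sum_jPw_j\otimes x_j^{\otimes(p-t)}\Big|^2\le\|P\Sigma P\|.$$
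The last step is $\|UV^*\|_{\rm HS}\le\|U\|\|V\|_{\rm HS}$, where $U$ has columns $Pw_j/\sqrt N$ and $V$ has columns $x_j^{\otimes(p-t)}/\sqrt N$. Summing over $t$ gives $\mathbb E|M-\Pi_pM|^2\le Cp/r$.

Finally, let $\hat c$ be the average of $R_p(y_1\otimes\dots\otimes y_p)$ over the rows in $I_{p+1}$. By (3) and (4), $\mathbb E|\hat c-R_pM|^2\le(r+1)/N'$. ∎

Next we descend on $z\mapsto\|x_i-z\|_*^p$, using unbiased estimates of the powers $\langle x_i-z,x_j\rangle^{p-1}$. With only $O(p/\epsilon^2)$ samples, these estimates can be wrong by factors exponential in $p$. The following lemma shows that their signs are still right, and this will be enough. Let $e_q$ denote the elementary symmetric polynomial of degree $q$.

**Lemma 11.** *Let $a_1,\dots,a_m\in[-2,2]$ have mean $w$. Let $0<\tau\le1$ and $m\tau^2\ge32q$, where $q\ge1$. Put $h=e_q(a_1,\dots,a_m)/\binom mq$. Then:*

*(i) $|h|\le(3\max\{|w|,\tau\})^q$;*

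*(ii) if $|w|\ge\tau$, then $h/w^q\ge2^{-q}$.*

*Proof.* (i) Let $w_0=\max\{|w|,\tau\}$. For complex $\omega$ we have $|1+\omega|\le\exp(\operatorname{Re}\omega+|\omega|^2/2)$. On the circle $|\zeta|=q/(mw_0)$ this gives
$$\prod_t|1+\zeta a_t|\le\exp\Big(q+\frac{2q^2}{mw_0^2}\Big)\le e^{17q/16}\le3^q.$$
Apply Cauchy's estimate to the coefficient of $\zeta^q$, and use $\binom mq\ge(m/q)^q$.

(ii) By symmetry, assume $w\ge\tau$. We show by induction that $e_k\ge\frac{mw}{2k}e_{k-1}>0$ for $1\le k\le q$. Put $\xi=2q/(mw)$, so that $\xi\le w/16\le1/8$. The earlier cases give $0<e_{k-i}\le\xi^{i-1}e_{k-1}$ for $1\le i\le k$. By Newton's identity,
$$ke_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\sum_ta_t^i\ \ge\ me_{k-1}\Big(w-\sum_{i\ge2}2^i\xi^{i-1}\Big)\ \ge\ me_{k-1}(w-8\xi)\ \ge\ \frac{mw}2e_{k-1}.$$
Hence $e_q\ge(mw/2)^q/q!\ge\binom mq(w/2)^q$. ∎

Fix a row $x$, with samples $y_1,\dots,y_m$ and sample mean $\bar y$. For $z\in[-1,1]^n$, put
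$$U_q(z)=\binom mq^{-1}\sum_{t_1<\dots<t_q}(y_{t_1}-z)\otimes\dots\otimes(y_{t_q}-z).$$
For $B\in H^{\otimes p}$, define a number $F_B(z)$ and a vector $\psi_B(z)\in H$ by
$$F_B(z)=\langle B,U_p(z)\rangle,\qquad\langle\psi_B(z),v\rangle=\langle B,U_{p-1}(z)\otimes v\rangle .$$

**Row decoder.** Start from $z_0=0$. For $s=0,\dots,\lceil\tau^{-2}\rceil$, let $z_{s+1}$ be
$$z_s+\tau\,\psi_{\hat M}(z_s)/|\psi_{\hat M}(z_s)|$$
clipped to $[-1,1]^n$. If $\psi_{\hat M}(z_s)=0$, let $z_{s+1}=z_s$. Return the iterate $\hat z$ with the least value of $F_{\hat M}$.

Each step takes polynomial time. Indeed, $R_qU_q(z)=S_{m,q}/\binom mq$, where $S_{t,0}=1$, $S_{0,q}=0$ for $q\ge1$, and
$$S_{t,q}=S_{t-1,q}+\Phi_q\big(S_{t-1,q-1}\otimes(y_t-z)\big).$$
Both $F_{\hat M}$ and $\psi_{\hat M}$ are read off from these vectors, $\Phi_p$ and $\hat c$.

**Lemma 12.** *Let $p\ge2$ be even, $0<\tau\le1$ and $m\tau^2\ge32p$. Put $E=\hat M-M$, and suppose that*
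$$\|\bar y-x\|_*\le\tau,\qquad\sup_z|F_E(z)|\le\tau^p,\qquad\sup_z|\psi_E(z)|\le\tau^p,\tag5$$
*with suprema over $[-1,1]^n$. Then $\|x-\hat z\|_*\le461\tau$.*

*Proof.* Fix $z$, and put
$$u_j=\langle x-z,x_j\rangle,\qquad\zeta_j=\langle\bar y-x,x_j\rangle,\qquad s_j=\tau+|\zeta_j|.$$
The numbers $\langle y_t-z,x_j\rangle$, $1\le t\le m$, lie in $[-2,2]$ and have mean $w_j=u_j+\zeta_j$. Let $h_j$ be the corresponding quantity of Lemma 11 with $q=p-1$. Then $\psi_M(z)=\frac1N\sum_jh_jx_j$. We claim that
$$h_ju_j-\tau|h_j|\ge2(u_j/4)^p-(9s_j)^p.\tag6$$

Suppose first that $|u_j|\ge2s_j$. Then $w_j$ has the sign of $u_j$, and $|w_j|\ge|u_j|/2\ge\tau$. Since $p-1$ is odd, Lemma 11(ii) shows that $h_j$ has this sign too, with $|h_j|\ge(|u_j|/4)^{p-1}$. So the left side of (6) is at least $|h_j||u_j|/2\ge2(u_j/4)^p$.

Suppose instead that $|u_j|<2s_j$. Lemma 11(i) gives $|h_j|\le(9s_j)^{p-1}$. The left side of (6) is then at least $-\frac13(9s_j)^p$, while $2(u_j/4)^p\le\frac23(9s_j)^p$. This proves (6).

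Average (6) over $j$. We have $|\psi_M(z)|\le\frac1N\sum|h_j|$, and the $p$-th power mean of the $s_j$ is at most $2\tau$. Therefore
$$\langle\psi_M(z),x-z\rangle-\tau|\psi_M(z)|\ge2(\|x-z\|_*/4)^p-(18\tau)^p .$$
If $\|x-z\|_*\ge72\tau$, the right side is at least $(18\tau)^p$. Replacing $M$ by $\hat M$ changes the left side by at most $3\tau^p$. So in this case
$$\langle\psi_{\hat M}(z),x-z\rangle>\tau|\psi_{\hat M}(z)|.$$
Clipping does not increase the distance to $x$, so a step from such a $z$ lowers $|x-z|^2$ by more than $\tau^2$. Since $|x|\le1$, some iterate $z^\circ$ satisfies $\|x-z^\circ\|_*<72\tau$.

Lemma 11 with $q=p$, averaged over $j$, gives for every $z$
$$(\|\bar y-z\|_*/2)^p-2(3\tau)^p\le F_M(z)\le3^p(\|\bar y-z\|_*+\tau)^p .$$
Hence $F_M(\hat z)\le F_M(z^\circ)+2\tau^p\le(222\tau)^p+2\tau^p$, and
$$(\|\bar y-\hat z\|_*/2)^p\le(222^p+2+2\cdot3^p)\tau^p\le(230\tau)^p.$$
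The triangle inequality finishes the proof. ∎

*Proof of Theorem 9.* Let $p$ be the least even integer with $p\ge2\log(1/\delta)/\log\beta$. Put
$$\tau=\epsilon\delta^{1/p}/500,\qquad r=\lceil C_1p\,4^p\tau^{-2p}/\delta\rceil,$$
where $C_1$ is a large constant. Then $p\le C\log(1/\delta)$ and $\tau^{-2}\le C\beta\epsilon^{-2}$. Also
$$r\le\epsilon^{-Cp}\delta^{-3},\qquad\epsilon^{-p}\le\epsilon^{-2}\delta^{-2\log(1/\epsilon)/\log\beta}.$$
So the hypotheses of the theorem imply the size condition of Lemma 10 and $m\tau^2\ge32p$. They also give $r,\tau^{-2}\le N$, so the running time is polynomial.

Compute $\hat M$ from the first batch. Run the row decoder on the second batch of each row $i$ to get $\hat z_i$. Let $\bar y'_j$ be the mean of the third batch of row $j$, and output
$$\hat G_{ij}=\langle\hat z_i,\bar y_j'\rangle=G_{ij}+\langle\hat z_i-x_i,x_j\rangle+\langle\hat z_i,\bar y_j'-x_j\rangle.\tag7$$

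Fix $i$, and let $q=p+\log(400/\delta)$. Suppose that each of $\zeta_1,\dots,\zeta_N$ is an average of $m$ independent centered variables bounded by $2$. The $\zeta_j$ may depend on one another. By the inequalities of Jensen and Hoeffding,
$$\mathbb E\Big(\frac1N\sum_j|\zeta_j|^p\Big)^{q/p}\le\max_j\mathbb E|\zeta_j|^q\le(C\sqrt{q/m})^q\le(\tau/e)^q .$$
So their $p$-th power mean exceeds $\tau$ with probability at most $\delta/400$. This applies to the first condition in (5). Conditionally on $\hat z_i$, it also applies to the last term of (7).

For the other two conditions in (5), expand $U_p(z)$ and $U_{p-1}(z)$ according to the set of positions that carry $-z$. This gives at most $2^p$ terms. Each is an average of product tensors with independent samples in the remaining positions. Since $|z|\le1$, the contribution of one product is at most the norm of $E$ contracted with those samples alone, which does not involve $z$. The tensor $E$ is independent of the second batch. By (3) and Minkowski's inequality,
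$$\mathbb E\sup_z|F_E(z)|^2,\ \ \mathbb E\sup_z|\psi_E(z)|^2\ \le\ 4^p\,\mathbb E|E|^2\ \le\ Cp\,4^p/r.$$
By the choice of $r$, each of these two conditions fails with probability at most $\delta/400$.

Thus, with probability at least $1-\delta/100$, Lemma 12 and (7) give
$$\Big(\frac1N\sum_j|\hat G_{ij}-G_{ij}|^p\Big)^{1/p}\le462\tau<\epsilon\delta^{1/p}.$$
In that case at most $\delta N$ entries of row $i$ err by more than $\epsilon$. By Markov's inequality, with probability at least $0.99$ at most $\delta N$ rows fail. ∎

### 5.4 Proof of Theorem 2

Let $\eta=c/\Gamma$ and $\delta=\epsilon^2d/(3N)$, so that $\log(1/\delta)\le CL$. Form the matrices $X^\pm$ of Lemma 6. They have $n'\le n+C\Gamma^2L$ columns. We compute $(\eta,\delta)$-close estimates of $G^\pm$ as follows.

In case (a), use Theorem 8. It applies because
$$\eta^{-7}\Big(L+\sqrt{\frac{n'L}{\epsilon^2d}}\Big)\le C\,\Gamma^9\big(1+\sqrt{n/d}\big).$$

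In case (b), use Theorem 9 with $\beta=2\eta^{-\nu}$. It applies because $1/(\eta\delta)$ and $n'/n$ are both at most $(\mu N/(\epsilon d))^C$.

With probability at least $0.95$, Lemma 6 now gives a matrix $\hat\Psi$ that is $(C\eta,3\delta)$-close to $\Psi$. Let $\hat\Delta$ be $\mu L\hat\Psi$ clipped to $[0,L]$. It is $(\epsilon,\epsilon^2d/N)$-close to $\Delta$. By Theorem 5, the matrix $\hat A$ of (1) satisfies $\|\hat A-A\|\le C\epsilon$. Running the argument with $c\epsilon$ in place of $\epsilon$ changes $L$ and $\Gamma$ by constant factors and proves the theorem. ∎

## 6 Lower Bounds

### 6.1 Two clusters

The following example shows that $\sqrt{n/d}$ cannot be improved beyond logarithmic factors, even for $k=2$.

**Theorem 13.** *Let $K$ be a sufficiently large even integer, let $d\ge1$ be an integer, and let $n\ge C\log K$. There are a bandwidth, a number $N$ with $N/d\asymp K\sqrt{\log K}$, and a class of $8$-incoherent $N\times n$ matrices satisfying*
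$$d\le D_{ii}\le16d,\qquad\lambda_2-\lambda_3\ge c/\log K,$$
*with the following property. If an estimator achieves $\|\hat P-V_2V_2^T\|\le10^{-4}$ with probability at least $0.9$ on every matrix in the class, then*
$$m\ge c\,(\log K)^{-1/4}\sqrt{n/d}.$$

By Corollary 3 with $\epsilon=c/\log K$, this task can be done with $(\log K)^C(1+\sqrt{n/d})$ entries per row.

*Proof.* Take two copies of a $3$-regular expander on $K$ vertices [23]. Divide each edge into $\ell=\lceil\sqrt{8\log K}\rceil$ pieces, and call the resulting vertices *sites*. There are at most $3K\ell$ sites.

Give each original vertex $u$ an independent uniform center $c_u\in\{\pm1\}^n$. The site at position $j$ on the edge $uv$ has coefficient vector $w=(1-j/\ell)e_u+(j/\ell)e_v$. It carries $d$ rows equal to $(1-j/\ell)c_u+(j/\ell)c_v$. Take $2\sigma=n/\ell^2$.

Group the row indices into fixed pairs, each attached to a site and to its twin in the other copy. For each pair, an independent fair bit decides which row goes to which copy.

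*Geometry.* With probability at least $0.99$, all distinct centers satisfy $|\langle c_u,c_v\rangle|\le1/6$. The class consists of the matrices with this property. A difference of two rows involves at most four centers, so
$$\tfrac12\|w-w'\|_2^2\le|x-x'|^2\le\tfrac32\|w-w'\|_2^2,\qquad\|x-x'\|_\infty^2\le4\|w-w'\|_2^2.$$
This gives $8$-incoherence. Adjacent sites have weight at least $e^{-3}$. Sites whose coefficient vectors have disjoint supports have weight at most $e^{-\ell^2/2}\le K^{-4}$.

The sites whose supports meet that of a given site lie on at most five edges. Each such edge contributes total weight at most $\sup_t\sum_{j\in\mathbb Z}e^{-(j-t)^2}<3$. Hence $d\le D_{ii}\le16d$.

*Eigengap.* Let $f$ be a function on one subdivided copy. Let $\bar f$ be its mean on the original vertices, and let $\mathcal D$ be the sum of its squared differences over adjacent sites. Cauchy–Schwarz along each edge, together with expansion, gives $\sum_u(f(u)-\bar f)^2\le C\ell\mathcal D$. A second use of Cauchy–Schwarz gives $\sum_{\rm sites}(f-\bar f)^2\le C\ell^2\mathcal D$. Repeating each site $d$ times does not change the nonzero eigenvalues of $A$. So the min–max principle gives $1-\lambda_3\ge c/\ell^2$.

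Let $P_0$ project onto the span of $D^{1/2}\mathbf 1_{\mathcal C_1}$ and $D^{1/2}\mathbf 1_{\mathcal C_2}$, where $\mathcal C_1,\mathcal C_2$ are the rows of the two copies. On unit vectors in this span, the quadratic form of $I-A$ is at most $6K\ell\cdot K^{-4}\le K^{-2}$. Hence $1-\lambda_2\le K^{-2}$ and $\|P_0-V_2V_2^T\|\le C\ell/K$.

*Reduction to guessing a bit.* Reveal the bits of $\lceil N/4\rceil$ pairs. Let $\chi$ be $\pm1$ on their rows, according to the copy, and zero elsewhere. Every entry of $P_0\chi$ has the sign of its copy and magnitude at least $1/32$. If $\|\hat P-P_0\|\le10^{-3}$, then $\hat P\chi$ has at most $32^2\cdot10^{-6}N$ wrong signs. So the estimator lets us guess some fixed hidden bit with probability at least $0.85$.

The two rows governed by that bit involve at most four centers, and these enter at most $C\ell d$ other rows. Except with probability $C\ell dm^2/n$, none of those other rows is observed in a column where one of the two rows is observed.

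On that event, exchange the entries of these centers with those of their twins, in the columns observed in the two rows. This preserves the distribution of the centers and has the same effect on the data as flipping the bit. The probability of a correct guess is therefore at most $1/2+C\ell dm^2/n$. It follows that $m^2\ge cn/(\ell d)$. ∎

### 6.2 Inner products

The next bounds show that Theorem 9 with $\beta=2$ uses the optimal number of entries up to a constant factor. They show the same for Theorem 8 when $\epsilon$ is fixed. The second construction is the usual planted clustering model; compare [10].

**Theorem 14.** *Let $\epsilon\le1/10$, $1/N\le\delta\le c$ and $n\ge C\epsilon^{-2}\log(1/\delta)$. Suppose that an estimator is $(\epsilon,\delta)$-close to $G$ with probability at least $0.9$ for every $X\in\{\pm1\}^{N\times n}$. Then*
$$m\ge c\,\epsilon^{-2}\log\frac1\delta\qquad\text{and}\qquad m\ge c\sqrt{\frac{n\log(1/\delta)}{\delta N}}.$$

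*Proof.* For the first bound, let $\lceil N/2\rceil$ rows consist of ones. Give every other row $i$ an independent fair sign $s_i$, and independent entries with mean $2\epsilon s_i$. Guess $s_i$ by the majority sign of $\hat G_{ij}$ over the rows $j$ of ones.

The mean of row $i$ is at distance $\epsilon$ or more from $2\epsilon s_i$ with probability at most $\delta$. So with probability at least $0.8$ there are at most $11\delta N$ wrong guesses.

On the other hand, the Bretagnolle–Huber inequality shows that the Bayes error $\pi_0$ for one sign is at least $\frac14e^{-Cm\epsilon^2}$. The signs are independent given the data, so the number of wrong guesses stochastically dominates a $\mathrm{Bin}(\lfloor N/2\rfloor,\pi_0)$ variable. Hence $\pi_0\le C\delta$, which is the first bound.

For the second bound, let $g=\lceil3\delta N\rceil$ and $k=\lfloor N/(2g)\rfloor\asymp1/\delta$. Draw $k$ independent uniform centers in $\{\pm1\}^n$, and assign $g$ fixed rows to each. Every remaining row copies an independently chosen uniform center, whose index is its label.

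With probability at least $0.99$, distinct centers have inner products at most $1/4$ in absolute value. The label of a nonexceptional row $i$ is then the unique center for which most fixed rows $j$ have $\hat G_{ij}>5/8$. So the label of some fixed index $i$ among the remaining rows is recovered with probability at least $0.8$.

Condition on all sampled positions, and on the labels and observations of the other rows. These are independent of the label of $i$. Given that label, the entries seen in row $i$ are independent fair signs, except in columns where another copy of its center was observed. The expected number of such columns is at most
$$(g+N/k)\,m^2/n\le C\delta Nm^2/n.$$
Comparing with the uniform distribution, each such column contributes at most $\log2$ to the conditional mutual information between the label and the data. Fano's inequality now gives $C\delta Nm^2/n\ge0.8\log k-\log2$, which is the second bound. ∎
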